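\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}

\title[A dichotomy for modular difference logics]
{A dichotomy for modular difference logics that contain $\leq$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Satisfiability of inequalities $x+i\leq y+j$ between residues modulo $N$ is
known to be NP complete. Fix instead any finite set of relations that are
first-order definable from the order and the cyclic successor, one of them
being $x\leq y$. We prove that, for every modulus, finite or infinite, the
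satisfiability problem is NP complete or is decided by one explicit linear
program of polynomial size. The infinite modulus yields a P versus NP complete
dichotomy for all expansions of $(\NN;\leq)$ and of $(\ZZ;\leq)$ by finitely
many relations definable with parameters.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper is about the following question: which kinds of difference
constraints can be solved efficiently in machine arithmetic? Bj{\o}rner, Blass,
Gurevich and Musuvathi~\cite{BBGM} introduced modular difference logic, whose
constraints are inequalities $x+i\leq y+j$ between residues modulo $N$. They
proved that the two forms $x+1\leq y$ and $x\leq y-1$ already make
satisfiability NP complete, and they called for efficient methods. Gange et
al.~\cite{GSSS} proved a similar hardness result and studied an incomplete
propagation method. It is observed in~\cite{BBGM} that the constraints belong
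to the first-order theory of a discrete order with two ends and a cyclic
successor. The infinite models of that theory describe all sufficiently large
moduli, and we refer to them as the infinite modulus.

We consider every finite set $\Gamma$ of formulas of this theory that includes
the comparison $x\leq y$. The formulas may have any number of variables, and
may use disjunctions, quantifiers, constants, signed comparisons and tests for
overflow. We prove that, for each modulus, satisfiability of
$\Gamma$-constraints is NP complete or is decided by a fixed level of the
Sherali--Adams linear relaxation~\cite{SA}, over a set of values whose size is
linear in the number of variables. So, unless P${}={}$NP, a single method is
complete for all the feasible cases. It remains polynomial time when a finite
modulus is given in binary.

The main case is the infinite modulus. For a fixed finite modulus, a dichotomy
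follows from the theorem of Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}. Their
running times are not polynomial in $N$, though in the presence of $\leq$ one
could get around this with the theory of bounded width~\cite{Barto}. The finite
moduli do not settle the infinite one. For example, $\{x\leq y,\ x\neq y\}$ is
NP complete for every finite $N\geq3$ and easy for the infinite modulus.

Earlier classifications over infinite orders concern orders with no ends and no
constants. Bodirsky and K\'ara~\cite{BK} treated the relations definable in
$(\QQ;<)$. Bodirsky, Martin and Mottet~\cite{BMM} treated those definable in
$(\ZZ;<)$; Pieper~\cite{Pieper} has corrected their proof and given a uniform
algorithm. Closest to our work is a theorem of Bodirsky and
Grzywaczyk~\cite{BG} on finitely many copies of $(\QQ;<)$, where the partition
into copies is one of the given relations. They characterize the problems that
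are expressible in fixed-point logic with counting. These results do not assume
that $\leq$ is present, but their settings do not include a discrete order with
an end. To our knowledge, no dichotomy was known even for the first-order
expansions of $(\NN;\leq)$.

Like~\cite{BG}, we first confine each variable to one class of values and then
work inside the classes. The new difficulty is that $0,1,2,\ldots$ may all be
definable. Then there are infinitely many classes, and the theory of finite
domains does not apply to them. We show that the classes form a compact linear
order which, unless the problem is hard, carries a suitable operation with
$g(x,y,z)=g(y,z,x)$. The iterates of $g$ have sharp thresholds, and we use them
to round the linear program. Sharp thresholds were used for Boolean promise
problems with $\leq$ by Brakensiek, Guruswami and Sandeep~\cite{BGS}. Running a
finite-domain algorithm on a sample of an infinite domain goes back
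to~\cite{BMT}, and was applied to $(\QQ;<)$ by Mottet~\cite{Mottet} and
Zhuk~\cite{Singleton}.

We do not classify the sets $\Gamma$ that lack $\leq$, and we do not treat sums
of two variables.

\section{Temporal constraints}\label{sec:temporal}

A relation is \emph{temporal} if it is first-order definable in $(\QQ;<)$. The
following is the only earlier classification that we use.

\begin{proposition}[\cite{BK,BGR}]\label{prop:BK}
Let $\Delta$ be a set of temporal relations that contains $<$ and $\leq$. Then
satisfiability over $\QQ$ is NP hard for some finite subset of $\Delta$, or
else, possibly after reversing the order, one of the following holds.
\begin{itemize}
\item[(min)] Every relation in $\Delta$ is closed under coordinatewise minimum.
\item[(mi)] Every relation in $\Delta$ is defined by a conjunction of clauses
\[
 x\neq z_1\vee\dots\vee x\neq z_m\ \vee\ y_1<x\vee\dots\vee y_l<x\ \vee\ y\leq x .
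\]
\item[(ll)] Every relation in $\Delta$ is defined by a conjunction of clauses
\[
 x_1\neq y_1\vee\dots\vee x_m\neq y_m\ \vee\ z_1<z\vee\dots\vee z_l<z\ \vee\
 z=z_1=\dots=z_l .
\]
\end{itemize}
In both kinds of clauses $m,l\geq0$, and the last disjunct may be omitted.
\end{proposition}

\begin{proof}
By \cite[Theorem~50]{BK}, a finite set of temporal relations is NP hard unless
it is preserved by a constant operation, by one of four operations called min,
mi, mx and ll, or by the dual of one of these. If no finite subset of $\Delta$
is hard, then one of the nine operations preserves all of $\Delta$. A constant
does not preserve $<$. The operation mx does not preserve $\leq$, because
$\mathrm{mx}(0,1)<\mathrm{mx}(0,0)$, and neither does its dual. The clauses for
mi and ll are given in \cite[Theorem~2.11]{BGR}.
\end{proof}

\section{Modular difference logics}\label{sec:logics}

Fix an integer $h\geq1$. For a positive integer $N$, let $M_N$ be the set
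$\{0,\ldots,N-1\}$ with its order and with the constants
$c_i=\lfloor i(N-1)/h\rfloor$ for $0\leq i\leq h$. We call these constants
\emph{landmarks}. The cyclic successor is definable in $M_N$, and so is the
constraint $x+i\leq y+j$ modulo $N$ for any fixed $i,j$. The setting
of~\cite{BBGM} is $h=1$. If $h=2$ and $N$ is a power of two, then $c_1$ is the
largest signed integer, so signed comparisons are definable too.

Let $M_\infty$ be the linear order with landmarks $c_0<\dots<c_h$, the first and
last being its ends, in which the elements between $c_{i-1}$ and $c_i$ have
order type
\[
 \omega+(\QQ\times\ZZ)+\omega^* .
\]
Here $\QQ\times\ZZ$ is ordered lexicographically. We call this middle part the
\emph{bulk} $B_i$, and we call the elements outside the bulks \emph{standard}.
The \emph{distance} between two elements is the number of steps from the
smaller to the larger; it may be infinite.

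We need two well-known facts about discrete orders; see~\cite{Hodges}. The
\emph{$q$-shape} of a tuple records the order of its entries and the landmarks,
together with the distances between them, where distances above $q$ are not
distinguished from each other. First, for each formula there is a $q$ such that
its truth value depends only on the $q$-shape of its arguments, in the same way
for all $N\leq\infty$. We say that $q$ \emph{suffices} for the formula. Second,
$M_N$ is saturated. In particular, a countable set of formulas is satisfiable in
$M_N$ if all its finite subsets are.

A \emph{fragment} is a finite set $\Gamma$ of first-order formulas in this
vocabulary. A \emph{$\Gamma$-constraint} is obtained by substituting variables
for the free variables of one of them, and a \emph{system} is a finite set of
constraints. The problem $\SAT(\Gamma,N)$ asks whether a system of
$\Gamma$-constraints has a solution in $M_N$.

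A \emph{pseudo-solution of level $k$} gives, for each set $U$ of at most $k$
variables, a probability distribution $\mu_U$ on assignments to $U$, with finite
support and rational probabilities. We require that $\mu_V$ be the marginal of
$\mu_U$ whenever $V\subseteq U$, and that every assignment in the support of
$\mu_U$ satisfy all constraints whose variables lie in $U$. This is the
Sherali--Adams relaxation.

\begin{theorem}\label{th:main}
Let $\Gamma$ be a fragment that contains $x\leq y$ and whose formulas have at
most $r$ free variables. Let $N$ be finite or infinite. Then $\SAT(\Gamma,N)$ is
NP hard, or every system of $\Gamma$-constraints that has a pseudo-solution of
level $r+2h+1$ in $M_N$ has a solution in $M_N$.
\end{theorem}

The theorem is the conjunction of Theorems~\ref{th:hard} and~\ref{th:easy} below.

\begin{corollary}\label{cor:main}
Let $\Gamma$ be a fragment that contains $x\leq y$. For every $N\leq\infty$, the
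problem $\SAT(\Gamma,N)$ is in P or NP complete. If the modulus is a part of the
input, written in binary and taken from a fixed set, then the problem is
solvable in polynomial time or is NP complete already for one modulus in that
set.
\end{corollary}

\begin{proof}
We shift values as in \cite[Section~6]{BBGM}. Let $q$ suffice for $\Gamma$, and
consider a solution of a system with $p$ variables. Its values cut the interval
between two consecutive landmarks into gaps. If some gaps exceed $q$, select one
of them and shrink the others to $q+1$, moving the values away from the selected
gap. The $q$-shape does not change. So a satisfiable system has a solution in
the set $S$ of elements within distance $p(q+1)$ of a landmark. This puts the
problem in NP.

Since $|S|=O(p)$, the existence of a pseudo-solution of level $r+2h+1$ with
values in $S$ is a linear program of polynomial size. It is feasible if the
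system is satisfiable. The converse holds for every modulus in the second case
of Theorem~\ref{th:main}.
\end{proof}

\begin{remark}\label{rem:orders}
The case $N=\infty$ covers every expansion of $(\NN;\leq)$, $(\ZZ;\leq)$ or
$(\QQ;\leq)$ by finitely many relations definable with parameters. Over $\NN$ or
$\ZZ$, such relations depend only on the order and the truncated distances among
their arguments and $0$. Read them in $M_\infty$ with $h=2$, using $c_0$,
respectively $c_1$, in the role of $0$. The same systems are then satisfiable.
Over $\QQ$, eliminate quantifiers and use one inner landmark for each parameter.
\end{remark}

\begin{remark}\label{rem:infinite}
The level does not depend on $q$. So Theorem~\ref{th:main} applies also to an
infinite set of formulas of bounded arity that contains $x\leq y$: either some
finite subset is NP hard, or the linear program decides all systems. Its size is
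polynomial in $p$ and $q$. Thus offsets may be a part of the input if they are
written in unary. We claim no polynomial bound for offsets written in binary.
\end{remark}

\section{The core of a fragment}\label{sec:core}

From now on $\Gamma$ is a fragment that contains $x\leq y$, and $M=M_N$. We
replace $M$ with a structure that has the same satisfiable systems and more
symmetry.

A \emph{pp formula} is an existentially quantified conjunction of
$\Gamma$-constraints. Note that $x=y$ is expressible in this way. The
\emph{type} of a tuple is the set of pp formulas that it satisfies. A set of pp
formulas is \emph{consistent} if its finite subsets are satisfiable in $M$, and
a \emph{maximal type} is a maximal consistent set in given variables. A
\emph{homomorphism} is a map that preserves the $\Gamma$-constraints, and a
\emph{polymorphism} of a structure $A$ is a homomorphism $A^n\to A$. Both
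preserve all pp formulas.

The following is a standard construction of positive model theory;
compare~\cite{BP}. For finite $N$ it gives the usual core.

\begin{lemma}\label{lem:core}
There is a countable structure $A$, with a relation for each formula of
$\Gamma$, that has the following properties.
\begin{enumerate}
\item[(a)] The type of every tuple is maximal, and tuples of the same type are
mapped to each other by automorphisms.
\item[(b)] A countable set of pp formulas with finitely many parameters is
satisfiable in $A$ if all its finite subsets are.
\item[(c)] There are homomorphisms $e\colon A\to M$ and $\pi\colon M\to A$.
\end{enumerate}
\end{lemma}

\begin{proof}
By saturation, each maximal type in finitely many variables is the type of a
tuple of $M$. So there are countably many of them. If $\tau(\bar x,\bar y)$ is
maximal, its restriction to $\bar x$ contains $\exists\bar y\,\phi$ for all
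$\phi\in\tau$. Hence a set of formulas without the variables $\bar y$ is
consistent with $\tau$ if it is consistent with the restriction. It follows that
the restriction is maximal, and that two maximal types that agree on their
common variables have a common maximal extension.

Regard a maximal type in finitely many variables, with equal variables
identified, as a finite structure that has a relation for each pp formula. We
have shown that these structures form an amalgamation class. Let $A$ be its
Fra\"\i ss\'e limit. Each tuple $\bar a$ of $A$ is labeled by a maximal type,
tuples with the same label are mapped to each other by automorphisms, and each
maximal extension of the label of $\bar a$ by finitely many variables labels an
extension of $\bar a$. By the last property, the formulas in a label have
witnesses in $A$. Conversely, a formula with witnesses in $A$ belongs to the
label, because maximal types are closed under consequence. So labels are types,
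and (a) holds.

For (b), add the type of the parameters to the given set, extend the result to a
maximal consistent set, and realize its variables one at a time. For (c), apply
the saturation of $M$ to the constraints that hold among the elements of $A$,
and apply (b) to the constraints that hold among the elements of $M$.
\end{proof}

By (c), the same systems are satisfiable in $A$ and in $M$. By maximality,
$e(\bar a)$ has exactly the same type as $\bar a$. In particular $e$ is an
embedding, and $\leq$ is a linear order on $A$. An \emph{orbit} is the set of
all elements of $A$ of one type. Polymorphisms of $A$ are monotone, and they map
arguments taken from one orbit into that orbit. We apply operations to tuples
coordinatewise.

\begin{lemma}\label{lem:galois}
Let $t_1,\ldots,t_n,t$ be tuples of $A$ of the same length. There is a
polymorphism $f$ with $f(t_1,\ldots,t_n)=t$ if and only if $t$ satisfies every
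pp formula that holds for all of $t_1,\ldots,t_n$.
\end{lemma}

\begin{proof}
The condition is clearly necessary. For sufficiency, take an unknown $f(\bar a)$
for each $\bar a\in A^n$, write down the constraints saying that $f$ is a
polymorphism, and add the equations $f(t_1,\ldots,t_n)=t$. Any finitely many of
the constraints, with the other unknowns quantified, form a pp formula about
$f(t_1,\ldots,t_n)$. It holds for each $t_j$, because the projections are
polymorphisms. So it holds for $t$, and Lemma~\ref{lem:core}(b) applies.
\end{proof}

Call an orbit \emph{large} if it has more than one element. A finite linear
order has no nontrivial automorphism, so large orbits occur only if $N=\infty$.

\begin{lemma}\label{lem:orbits}
The embedding $e$ can be chosen so that each large orbit $O$ is $e^{-1}(B_O)$
for some bulk $B_O$. Hence all orbits are convex, and at most $h$ of them are
large.
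\end{lemma}

\begin{proof}
Suppose that $e$ already maps certain large orbits into bulks, and let $O$ be
another large orbit. It has no greatest element. So for each finite nonempty
$F\subseteq O$ there is an automorphism $\alpha$ with $\alpha(\min F)>\max F$.
The sets $e(\alpha^jF)$, $j=0,1,\ldots$, lie one above the other. Therefore, for
each $m$, one of them lies between two consecutive landmarks at distance more
than $m$ from both. There are finitely many landmarks, so one pair of landmarks
serves for all $F$ and $m$.

Each $e\circ\alpha^j$ is a homomorphism that maps the earlier orbits into their
bulks. Membership in a bulk is expressed by countably many formulas. By
saturation, some homomorphism $A\to M$ maps the earlier orbits into their bulks
and maps $O$ into a bulk too.

All elements of a bulk have the same type, so no two orbits meet the same bulk.
Hence the process ends after at most $h$ steps, with the required $e$.
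\end{proof}

Fix such an $e$. Two elements of a large orbit are in the same \emph{galaxy} if
only finitely many elements of $A$ lie between them. We will often use the
following property of a large orbit $O$.
\begin{quote}
$(*)$ Let $a_1<\dots<a_m$ lie in distinct galaxies of $O$, and let
$b_1<\dots<b_m$ do so too. Then some automorphism maps each $a_i$ to $b_i$ and
fixes any prescribed finite tuple $\bar d$ outside $O$.
\end{quote}
Indeed, $e(\bar a,\bar d)$ and $e(\bar b,\bar d)$ have the same $q$-shape for
all $q$, and hence the same type.

If a large orbit contains no two consecutive elements, we call it \emph{dense}.
It is then isomorphic to $\QQ$ as an order, and its galaxies are singletons. By
$(*)$, every pp formula defines a temporal relation on it. Otherwise we call the
orbit \emph{discrete}. Then each of its elements $a$ has a successor $a+1$ and a
predecessor in the orbit, and each galaxy is ordered like $\ZZ$.

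\begin{lemma}\label{lem:discrete}
Let $O$ be a discrete orbit.
\begin{enumerate}
\item[(a)] Some pp formula defines on $O$ the relation $y=x+1$.
\item[(b)] Every finite $F\subseteq O$ has a map into a single galaxy of $O$
which, together with the identity on $A\setminus O$, preserves the
$\Gamma$-constraints.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All pairs $(a,a+1)$ in $O$ have the same type $\tau$, and no other pair in
$A$ satisfies $\tau$. The type of a pair $x\leq y$ in $B_O$ depends only on its
distance. Pairs at infinite distance do not satisfy $\tau$, since otherwise
$\pi$ would yield three elements of $A$, every two of them consecutive. So some
formula of $\tau$ fails at infinite distance, and therefore at all sufficiently
large distances. Conjoin it with $x\leq y$ and, for each remaining distance at
which $\tau$ fails, with a formula of $\tau$ that fails there. On $B_O$ the
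result is equivalent to $\tau$. This proves (a). It also shows that the distance
from $e(a)$ to $e(a+1)$ is bounded on $O$.

(b) Let $F$ meet $m\geq2$ galaxies, with least elements $a_1<\dots<a_m$ in them.
Choose $L$ so that $F$ is covered by the intervals $[a_i,a_i+L]$, and let $q$
suffice for $\Gamma$. Color each $a\in O$ with the list of distances from $e(a)$
to $e(a+1),\ldots,e(a+L)$. There are finitely many colors, so each galaxy has a
color that occurs infinitely often in it. There are infinitely many galaxies, as
one sees by iterating an automorphism that maps $a_1$ to $a_2$.

We can therefore find elements of one color $b_1<\dots<b_m$ in distinct
galaxies, and elements $b'_1<\dots<b'_m$ of that same color in a single galaxy,
at distances more than $L+q$ from each other. By $(*)$, replacing each $a_i+j$
with $b_i+j$, for $0\leq j\leq L$, preserves every constraint whose other
arguments are outside $O$. Replacing $b_i+j$ with $b'_i+j$ does not change the
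$q$-shape of the image under $e$. So the map $a_i+j\mapsto b'_i+j$ is as
required.
\end{proof}

An orbit need not be defined by a single formula. Nevertheless, hardness inside
an orbit carries over to the fragment.

\begin{lemma}\label{lem:transfer}
Let $O$ be a large orbit and $\Delta$ a finite set of pp formulas. The problem
whether a system of $\Delta$-constraints has a solution with values in $O$
reduces in polynomial time to $\SAT(\Gamma,\infty)$.
\end{lemma}

\begin{proof}
Let $\tau$ be the type of $O$, let $P$ be the set of elements of $M$ that
satisfy $\tau$, and let $Y$ be the convex hull of $P$. Since $\pi$ is monotone
and $O$ is convex, $\pi(Y)\subseteq O$.

If $P$ meets a bulk $B_i$, or has infinitely many elements between $c_{i-1}$ and
$c_i$, then $P$ contains $B_i$. So either $Y$ has a least element, which is
standard, or $Y$ begins with a whole bulk $B_i$. In the second case, extend $Y$
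by the standard elements $c_{i-1}+j$ with $j>q$, where $q$ suffices for
$\Delta$. Treat the upper end of $Y$ in the same way. The result $Y'$ is an
interval with standard ends, so it is first-order definable. By saturation, some
$\psi\in\tau$ holds only for elements of $Y'$.

Given a system of $\Delta$-constraints, add $\psi(x)$ for each of its variables
$x$, and write out the pp formulas using auxiliary variables. A solution in $O$
gives, through $e$, a solution of the new system in $M$.

Conversely, take a solution of the new system in $M$. The original variables
have values in $Y'$. The values below $Y$, if there are any, are at distance
more than $q$ from the landmarks and at infinite distance from the other values.
Translate them together into a copy of $\ZZ$ that lies in $B_i$ below the other
values. Do likewise with the values above $Y$. The $q$-shape is unchanged, so
the $\Delta$-constraints still hold. All values are now in $Y$, and $\pi$ maps
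them to a solution in $O$.
\end{proof}

\section{Fragments that are not tame are NP hard}\label{sec:hard}

Let $Y$ be a finite or countable linear order that is compact in its order
topology. By a \emph{chain clone} on $Y$ we mean a set $\cD$ of monotone
operations on $Y$, all satisfying $f(y,\ldots,y)=y$, that contains the
projections and is closed under composition and under pointwise limits. The
$n$-ary members of $\cD$ form a compact metrizable space, and they preserve all
intervals of $Y$. A pair $u<v$ is \emph{projective} if each member of $\cD$
restricts to a projection on $\{u,v\}$.

Let $X$ be the set of orbits of $A$. It is linearly ordered by
Lemma~\ref{lem:orbits}. Write $[a]$ for the orbit of $a$. A polymorphism $f$
\emph{induces} an operation on $X$ if $[f(a_1,\ldots,a_n)]$ depends only on
$[a_1],\ldots,[a_n]$. Let $\cC$ be the set of operations induced in this way.

\begin{lemma}\label{lem:clone}
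The order $X$ is compact, and $\cC$ is a chain clone. For every polymorphism $f$
of $A$, the following operations belong to $\cC$:
\[
 f^+(u_1,\ldots,u_n)=\sup_{a_i\in u_i}\,[f(\bar a)],\qquad
 f^-(u_1,\ldots,u_n)=\inf_{a_i\in u_i}\,[f(\bar a)] .
\]
\end{lemma}

\begin{proof}
The condition $[y]\geq u$ says that $z\leq y$ for some $z$ that has the type of
$u$. So conditions $[y]\geq u$ and $[y]\leq u$ may be used in
Lemma~\ref{lem:core}(b). In particular, a family of closed rays of $X$ has a
common point if its finite subfamilies do. Hence $X$ is compact, and suprema and
infima exist in it.

Suppose that $f_1,f_2,\ldots$ are $n$-ary polymorphisms and that $[f_j(\bar a)]$
converges for each $\bar a$. Require of unknowns $f(\bar a)$ that they form a
polymorphism and satisfy each condition $[f(\bar a)]\geq u$ or
$[f(\bar a)]\leq u$ that holds for all but finitely many $f_j$. By
Lemma~\ref{lem:core}(b) there is such an $f$, and then
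$[f(\bar a)]=\lim_j[f_j(\bar a)]$. In particular $\cC$ is closed under limits.
The other properties of a chain clone are immediate.

In each large orbit choose a decreasing sequence $(l_j)$ and an increasing
sequence $(l'_j)$, both unbounded in that orbit. By $(*)$, applied to one orbit
at a time, there is an automorphism $\alpha_j$ that maps $l_j$ to $l'_j$ in all
large orbits at once. If $[a]=[b]$, then $\alpha_j(a)\geq b$ for all large $j$.
Since $f$ is monotone, $[f(\alpha_ja_1,\ldots,\alpha_ja_n)]$ converges to
$f^+([a_1],\ldots,[a_n])$. By the previous paragraph, $f^+\in\cC$. The argument
for $f^-$ is symmetric.
\end{proof}

Next let $J$ be a finite interval in a discrete orbit, with least element $a$.
If a polymorphism satisfies $f(a,\ldots,a)=a$, then $f(b,\ldots,b)=b$ for all
$b\in J$ by Lemma~\ref{lem:discrete}(a), and so $f$ preserves $J$. The
restrictions of these polymorphisms to $J$ form a chain clone $\cC_J$.

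We say that $\Gamma$ is \emph{tame} for the modulus $N$ if the following hold.
\begin{enumerate}
\item[(T1)] The clone $\cC$ has no projective pair.
\item[(T2)] None of the clones $\cC_J$ has a projective pair.
\item[(T3)] For each dense orbit, the set of relations defined on it by pp
formulas satisfies (min), (mi) or (ll), possibly after reversing the order.
\end{enumerate}

\begin{theorem}\label{th:hard}
If a fragment $\Gamma$ contains $x\leq y$ and is not tame for $N$, then
$\SAT(\Gamma,N)$ is NP hard.
\end{theorem}

\begin{proof}
In the first two cases we reduce from positive one-in-three
satisfiability~\cite{Schaefer}: given some triples of Boolean variables, make
exactly one variable in each triple true.

Case 1: $\cC$ has a projective pair $u<v$. Pick $a\in u$ and $b\in v$, and let
$\Pi$ be the set of pp formulas that hold for all of
\[
 t_1=(b,a,a),\qquad t_2=(a,b,a),\qquad t_3=(a,a,b).
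\]
By Lemma~\ref{lem:galois}, a triple that satisfies $\Pi$ is $f(t_1,t_2,t_3)$ for
a polymorphism $f$. Both $f^-$ and $f^+$ are projections on $\{u,v\}$, and they
are the same projection because $f^-\leq f^+$. So the triple has one entry in
$v$ and two entries in $u$.

The interval $[u,v]$ of $X$ is countable and compact, so it is not densely
ordered. Choose consecutive $w<w'$ in it. Call an element $y$ of $A$ true if
$[y]\geq w'$ and false if $[y]\leq w$. Each of the five truth patterns that do
not have exactly one true entry is incompatible with $\Pi$. By
Lemma~\ref{lem:core}(b), a single $\psi\in\Pi$ excludes all five. Impose $\psi$
on each of the given triples of variables. A Boolean solution gives a solution
with values $a$ and $b$, and a solution in $A$ gives a Boolean solution.

Case 2: $\cC_J$ has a projective pair $u<v$, where $J=[a,a+L]$ lies in a
discrete orbit $O$. Consider the tuples $(v,u,u,a)$, $(u,v,u,a)$ and
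$(u,u,v,a)$. By Lemma~\ref{lem:galois}, no other tuple in $J^3\times\{a\}$
satisfies all the pp formulas that these three satisfy. Since $J$ is finite, a
single such formula $\psi$ excludes all the other tuples. Take new variables
$y_0,\ldots,y_L$ with $y_{j+1}=y_j+1$. Require $y_0\leq x\leq y_L$ for each
Boolean variable $x$, and $\psi(x_1,x_2,x_3,y_0)$ for each given triple. An
automorphism moves any solution in $O$ to one with $y_0=a$. So there is a
solution in $O$ if and only if there is a Boolean solution. Now use
Lemmas~\ref{lem:discrete}(a) and~\ref{lem:transfer}.

Case 3: (T3) fails for a dense orbit $O$. The increasing pairs of $O$ share a
maximal type. It does not contain $x=y$, so one of its formulas contradicts
$x=y$. Together with $x\leq y$, that formula defines $<$ on $O$. Now use
Proposition~\ref{prop:BK} and Lemma~\ref{lem:transfer}.
\end{proof}

\section{Cyclic operations and sharp thresholds}\label{sec:cyclic}

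In this section $\cD$ is a chain clone on $Y$ that has no projective pair. A
ternary operation $g$ is \emph{cyclic} if $g(x,y,z)=g(y,z,x)$ for all $x,y,z$.

The \emph{hull} of a tuple is the interval from its least entry to its greatest.
Every nonempty compact set of tuples has a member whose hull is minimal under
inclusion: first maximize the least entry, and then minimize the greatest.

\begin{lemma}\label{lem:pair}
For all $w<v$ in $Y$, there is a binary $f\in\cD$ such that the elements
$f(w,v)$ and $f(v,w)$ are equal, or form a pair on which some ternary member of
$\cD$ is the majority operation.
\end{lemma}

\begin{proof}
The pairs $(f(w,v),f(v,w))$ with $f\in\cD$ form a compact symmetric relation
that is preserved by $\cD$. Choose a pair $(a,b)$ in it with minimal hull, and
suppose that $a\neq b$. For each binary $g\in\cD$, the pair $(g(a,b),g(b,a))$ is
in the relation, and by minimality it is $(a,b)$ or $(b,a)$. Hence every member
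of $\cD$ restricts on $\{a,b\}$ to a monotone self-dual Boolean function.

One of these functions is not a projection. It has a minimal winning set of at
least two coordinates. Split that set into two nonempty parts, and let the
remaining coordinates be a third part. No part wins alone, so any two parts win
together. Identifying the variables within each part gives the majority
operation.
\end{proof}

\begin{lemma}\label{lem:cyclic}
The clone $\cD$ contains a cyclic operation.
\end{lemma}

\begin{proof}
Let $\sigma(x,y,z)=(y,z,x)$. For a ternary $g$, put
$\hat g(t)=(g(t),g(\sigma t),g(\sigma^2t))$. We first show that, for each triple
$t$, some $g\in\cD$ makes $\hat g(t)$ constant.

The triples $\hat g(t)$ with $g\in\cD$ form a compact relation that is preserved
by $\cD$ and by $\sigma$. Let $[u,v]$ be a minimal hull of its members, and let
$R$ be its intersection with $[u,v]^3$. Then $R$ too is preserved by $\cD$ and
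$\sigma$, and every triple in $R$ has an entry $u$ and an entry $v$. Suppose,
toward a contradiction, that $u<v$.

\emph{Claim.} If a triple $s\in R$ has entries $u\leq w<v$ in some order, then
$f(w,v)=f(v,w)=v$ for some $f\in\cD$.

No $g\in\cD$ has all of $g(v,w,w)$, $g(w,v,w)$ and $g(w,w,v)$ below $v$, since
otherwise $\hat g(s)\in R$ would have no entry $v$. Take $f$ from
Lemma~\ref{lem:pair}, and let $a\leq b$ be its two values. Then $w\leq a$ and
$b\leq v$. If $b<v$, then $g(x,y,z)=f(x,y)$ is an operation of the forbidden
kind. If $a<b=v$, then so is an operation $g$ that is the majority on $\{a,v\}$,
because $g(v,w,w)\leq g(v,a,a)=a$ and likewise in the other positions. Hence
$a=b=v$, and the claim is proved.

We show that $(u,v,v)\in R$. After a shift, and possibly a reversal of the
coordinates of $R$, some triple in $R$ is $s=(u,w,v)$. We may assume $w<v$. With
$f$ as in the claim, $R$ contains
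\[
 f(s,\sigma s)=(f(u,w),\,v,\,f(v,u)),\qquad
 f(\sigma s,s)=(f(w,u),\,v,\,f(u,v)).
\]
One of these triples begins with $u$. Otherwise $f(v,u)\geq f(w,u)>u$, and the
first triple would have no entry $u$. So $R$ contains a triple $s'=(u,v,w')$.
Apply the claim to $s$ if $w\leq w'$, and to $s'$ if not. By monotonicity, the
resulting operation $f'$ satisfies $f'(w,v)=f'(v,w')=v$. Hence
$f'(s,s')=(u,v,v)$.

The claim with the order reversed, applied to $(u,v,v)$, gives an $f\in\cD$ with
$f(u,v)=f(v,u)=u$. Applying $f(x,f(y,z))$ to the three shifts of $(u,v,v)$, we
get $(u,u,u)\in R$. This is the desired contradiction.

Finally, the maps $\hat g$ with $g\in\cD$ are closed under composition and fix
the constant triples. So any finitely many triples can be made constant, one
after another, by a single $\hat g$. By compactness, one $\hat g$ makes all
triples constant. This $g$ is cyclic.
\end{proof}

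We use the theorem of Bourgain, Kahn, Kalai, Katznelson and Linial~\cite{BKKKL}.
Let $S$ be a finite probability space and $E\subseteq S^m$ an event of
probability $P$. The \emph{influence} of a coordinate is the probability that,
when the other coordinates are chosen at random, the resulting section of $E$ is
neither empty nor all of $S$. The theorem says that some coordinate has influence
at least $\kappa P(1-P)(\log m)/m$, where $\kappa>0$ is an absolute constant.

Let $S$ be linearly ordered. For distributions on $S$, write $\nu\prec\nu'$ if
$\nu'(Z)>\nu(Z)$ for every nonempty proper upward closed $Z\subseteq S$. The
next lemma is the argument of Friedgut and Kalai~\cite{FK}.

\begin{lemma}\label{lem:sharp}
If $\nu\prec\nu'$, then there is an $\epsilon>0$ with the following property.
Let $E\subseteq S^m$ be upward closed and invariant under a transitive group of
permutations of the coordinates. If $\nu^m(E)\geq1/2$, then
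$(\nu')^m(E)\geq1-m^{-\epsilon}$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be a lower bound for the differences $\nu'(Z)-\nu(Z)$, and let
$P(t)$ be the probability of $E$ under $((1-t)\nu+t\nu')^m$. The derivative
$P'(t)$ is the sum, over the coordinates, of the expected value of
$\nu'(Z)-\nu(Z)$, where $Z$ is the section of $E$ in that coordinate. So it is
at least $\delta$ times the sum of the influences. All influences are equal, and
therefore $P'\geq\delta\kappa P(1-P)\log m$. Integration gives the lemma with
$\epsilon=\delta\kappa$.
\end{proof}

Say that a tuple in $S^n$ has \emph{frequencies} $\nu$ if each $a\in S$ occurs
in it exactly $n\nu(a)$ times.

\begin{lemma}\label{lem:round}
For each finite nonempty $S\subseteq Y$ there is a dense open set $G(S)$ of
distributions on $S$ such that the following holds. If $\nu_i\in G(S_i)$ are
finitely many rational distributions with a common denominator $n$, then some
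$n$-ary $s\in\cD$ is constant, for each $i$, on the tuples with frequencies
$\nu_i$.
\end{lemma}

\begin{proof}
Let $g\in\cD$ be cyclic. Put $F_1=g$ and $F_{j+1}=g(F_j,F_j,F_j)$, with disjoint
sets of variables in the three copies. Then $F_j$ has $m=3^j$ variables and is
invariant under a transitive group of permutations of them. For a distribution
$\nu$ on $S$, let $F_j(\nu)$ be the value of $F_j$ on independent arguments with
distribution $\nu$. Fix a nonprincipal ultrafilter on the indices $j$. Choose a
median of each $F_j(\nu)$, and let $\rho(\nu)\in Y$ be the limit of these
medians along the ultrafilter.

Let $G(S)$ consist of those $\nu$ for which there are $\nu^-\prec\nu\prec\nu^+$
with $\rho(\nu^-)=\rho(\nu^+)$. This set is open. It is also dense. This is
trivial if $|S|=1$. Otherwise each nonempty open set of distributions contains a
segment along which mass moves from $\min S$ to $\max S$. The segment is
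uncountable and linearly ordered by $\prec$. Since $Y$ is countable, $\rho$ takes
the same value at two points of the segment, and the points between them are in
$G(S)$.

Let $\nu\in G(S)$ and $y=\rho(\nu^-)=\rho(\nu^+)$. If $\theta<y$, then
$\Pr[F_j(\nu^-)>\theta]\geq1/2$ for a set of $j$ in the ultrafilter. By
Lemma~\ref{lem:sharp}, $\Pr[F_j(\nu)>\theta]$ tends to $1$ along the
ultrafilter. Symmetrically, so does $\Pr[F_j(\nu)<\theta]$ if $\theta>y$. Thus
$F_j(\nu)$ tends to $y$ in probability along the ultrafilter.

Let $y_i$ be the limit obtained in this way for $\nu_i$, and let $V_i$ be a
neighborhood of $y_i$. Form an $n$-ary operation by replacing each variable of
$F_j$ with one of $x_1,\ldots,x_n$, chosen uniformly and independently. Its value
on a fixed tuple with frequencies $\nu_i$ is distributed as $F_j(\nu_i)$. There
are only finitely many such tuples. So for a suitable $j$, with positive
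probability, the operation maps all tuples with frequencies $\nu_i$ into $V_i$,
for all $i$. Let the neighborhoods shrink to the points $y_i$, and take a limit
point $s\in\cD$ of the resulting operations.
\end{proof}

\section{Tame fragments are polynomial time}\label{sec:easy}

We use two ways of making new pseudo-solutions in $A$ from a given one $\mu$ of
level $k$.

\emph{Mixing.} Let $d$ be $1$ or $2$. A \emph{pin} is an assignment $t$ to a set
$W$ of at most $d$ variables with $\mu_W(t)>0$. For $|U|\leq k-d$, condition
$\mu_{U\cup W}$ on $t$ and take the marginal on $U$. This gives a
pseudo-solution $\mu^t$ of level $k-d$. For each rational distribution $\lambda$
on the pins, $\mu^\lambda=\sum_t\lambda(t)\mu^t$ is again a pseudo-solution of
level $k-d$. Its supports are contained in those of $\mu$.

\emph{Shuffling.} Let $n$ be a common denominator of the probabilities in $\mu$,
and let $f$ be an $n$-ary polymorphism. For each $U$, list $n$ assignments with
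frequencies $\mu_U$ in a uniformly random order, and apply $f$ to the list. The
restriction of this random list to $V\subseteq U$ is a uniformly random list with
frequencies $\mu_V$. So the result is a pseudo-solution of level $k$. If $f$ is
symmetric, this is the usual rounding by symmetric polymorphisms~\cite{KOTYZ}.

Under both constructions, a variable whose values lie in one orbit stays in that
orbit, and a variable that has a single value continues to have a single value.

\begin{theorem}\label{th:easy}
Let $\Gamma$ be a fragment that contains $x\leq y$, has formulas with at most
$r$ free variables, and is tame for $N$. Then every system of
$\Gamma$-constraints with a pseudo-solution of level $r+2h+1$ in $M_N$ has a
solution in $M_N$.
\end{theorem}

\begin{proof}
Apply $\pi$ to get a pseudo-solution $\mu$ in $A$. We spend one level to confine
each variable to an orbit. Then, for each large orbit in turn, we spend at most
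two levels to give each of its variables a single value. There are at most $h$
large orbits. So we end with a pseudo-solution of level at least $r$ in which
every variable has a single value. That is a solution in $A$, and $e$ maps it to
a solution in $M$.

\smallskip
\emph{Confining the variables.} Let $S_x\subseteq X$ be the set of orbits that
$[x]$ takes with positive probability. Mix with $d=1$. The distribution of $[x]$
under $\mu^\lambda$ is an affine function of $\lambda$. It takes every
distribution on $S_x$ as a value, because the pins on $x$ give all the point
masses. Hence the preimage of $G(S_x)$, formed for the clone $\cC$, is dense and
open. Choose a rational $\lambda$ that lies in these preimages for all $x$, and
let $n$ be a common denominator for $\mu^\lambda$. By (T1),
Lemma~\ref{lem:round} gives an $n$-ary $s\in\cC$ for the distributions of the
$[x]$. Shuffle $\mu^\lambda$ with a polymorphism that induces $s$. Now each
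variable takes its values in a single orbit.

\smallskip
\emph{A discrete orbit $O$.} Only finitely many values in $O$ occur. By
Lemma~\ref{lem:discrete}(b), we can move them into one galaxy, and hence into a
finite interval $J$, without changing the other values. Repeat the previous
paragraph for the variables of $O$, with their values in place of their orbits
and with $\cC_J$ in place of $\cC$. This is possible by (T2). It gives each
variable of $O$ a single value.

\smallskip
\emph{A dense orbit $O$.} Let $\mu$ be the current pseudo-solution, and let $S$
be the finite set of its values in $O$. Mix with $d=2$. For variables $x,y$ of
$O$ and $a\in S$, the difference $\Pr[x=a]-\Pr[y=a]$ under $\mu^\lambda$ is an
affine function of $\lambda$. If the events $x=a$ and $y=a$ differ with positive
probability under $\mu$, then a pin on $\{x,y\}$ gives this function the value
$\pm1$. So we can choose a rational $\lambda$ such that, under $\mu^\lambda$,
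\begin{equation}\label{eq:generic}
 \Pr[x=a]=\Pr[y=a]\quad\text{only if}\quad
 \Pr[\,x=a\Leftrightarrow y=a\,]=1 .
\end{equation}
Let $n$ be a common denominator for $\mu^\lambda$.

By (T3) and symmetry, we may assume that (min), (mi) or (ll) holds on $O$ with
its own order. We define a map $s$ on $S^n$ for each case; compare the palette
maps of~\cite{Singleton}. For $\bar x\in S^n$, let $n_a(\bar x)$ be the number of
entries equal to $a$, and let $I(\bar x)$ be the set of positions of the least
entry. Give $\bar x$ a key and a tag as follows.
\[
\begin{array}{c|c|c}
 &\text{key}&\text{tag}\\ \hline
 \text{(min)}&\min\bar x&\text{none}\\
 \text{(mi)}&(\min\bar x,\,-|I(\bar x)|)&I(\bar x)\\
 \text{(ll)}&(-n_a(\bar x))_{a\in S},\ a\text{ increasing}&\bar x
\end{array}
\]
Order the keys lexicographically and the tags arbitrarily. Order the pairs
(key, tag) lexicographically, and embed this finite order in $O$. Let
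$s(\bar x)\in O$ be the image of the pair that belongs to $\bar x$.

We check that $s$ preserves every relation defined on $O$ by a pp formula. This
is clear for (min). In the other cases, take $n$ assignments in $S$ that satisfy
a clause, and write $\bar x$ for the tuple of the $n$ values of a variable $x$.

For (mi), suppose that the values of $s$ violate the clause. Then
$s(\bar z_i)=s(\bar x)$ and $s(\bar y_i)\geq s(\bar x)$ for all $i$. So in each
position in $I(\bar x)$ we have $z_i=x$ and $y_i\geq x$. The last disjunct must
then be present, and $y\leq x$ holds in these positions. Since the values of $s$
violate it, $s(\bar y)>s(\bar x)$, and in particular $\min\bar y\geq\min\bar x$.
Hence the two minima are equal and $I(\bar x)\subseteq I(\bar y)$. This gives
$s(\bar y)\leq s(\bar x)$, a contradiction.

For (ll), we may assume that $s(\bar x_i)=s(\bar y_i)$ for all $i$, and so
$\bar x_i=\bar y_i$. Call a position strict if some $z_i<z$ holds in it. In
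every other position the last disjunct is present and holds. If no position is
strict, then the last disjunct holds for the values of $s$. Otherwise let $a$ be
the least value of any $z_i$ in a strict position, and let it be taken by $z_j$.
In the strict positions $z>a$ and $z_j\geq a$, and in the others $z=z_j$. So
$n_b(\bar z_j)=n_b(\bar z)$ for $b<a$, while $n_a(\bar z_j)>n_a(\bar z)$. Hence
$s(\bar z_j)<s(\bar z)$, and the clause holds.

Apply Lemma~\ref{lem:galois} to tuples indexed by $S^n$, with the $n$
projections as $t_1,\ldots,t_n$ and with $s$ as $t$. It shows that $s$ extends to
a polymorphism of $A$. Shuffle $\mu^\lambda$ with this polymorphism. The key of a
variable of $O$ depends only on its frequencies, so it is not random.
By~\eqref{eq:generic}, two variables with the same key always have the same tag.
Thus, with probability $1$, any two variables of $O$ compare as their keys do.

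Finally, give the variables of $O$ fixed values in $O$ that are ordered as their
keys. By $(*)$, this does not change the type of any assignment in the supports.
So we still have a pseudo-solution, and each variable of $O$ has a single value.
\end{proof}

\section{Finite moduli}\label{sec:finite}

For finite $N$ the criterion is simple. All orbits are singletons, so $\cC$
consists of all polymorphisms of $A$, and (T2) and (T3) are vacuous. A cyclic
operation is not a projection on any pair. By Lemma~\ref{lem:cyclic}, $\Gamma$
is tame exactly when $A$ has a cyclic polymorphism. Composing with $e$ and
$\pi$, we see that this happens exactly when some ternary cyclic operation on
$\{0,\ldots,N-1\}$ preserves the relations of $\Gamma$.

We can be more explicit about what may be added to difference logic without
overflow. The same three operations appear in~\cite{JLVW}, in a model that allows
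arbitrary monotone maps to be applied to the variables.

\begin{theorem}\label{th:explicit}
Let $N\geq2$ be finite, and let the fragment $\Gamma$ contain $x\leq y$ and
$(y=x+1\wedge x<y)$. Then $\Gamma$ is tame for $N$ if and only if one of the
operations minimum, maximum and median preserves all its relations on $M_N$.
\end{theorem}

\begin{proof}
The ternary minimum, maximum and median are cyclic. Conversely, let a cyclic $g$
preserve the relations. It is monotone and commutes with the successor without
overflow. Hence $g(a,a,a)=a$ for all $a$, and $g$ acts in the same way on all
pairs $\{a,a+1\}$, namely as the minimum, the maximum or the majority. We extend
this behavior to pairs at distance $d$, by induction on $d\geq2$.

Suppose that a binary polymorphism $f$ is the minimum on pairs at distance less
than $d$; initially $f(x,y)=g(x,x,y)$. Let $\{x,y\}=\{a,b\}$ with $a<b\leq a+d$.
By monotonicity, $f$ has a value in $\{a,a+1\}$ whenever one argument is in that
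set and the other is in $[a,b]$. So, with $w=f(x,y)$, the term
$f(f(x,w),f(y,w))$ has the value $a$. This term is the next $f$. The case of the
maximum is symmetric.

Suppose that a ternary polymorphism $g$ is the majority on pairs at distance
less than $d$. Put $w=g(x,y,z)$ and $w_x=g(x,g(x,y,w),g(x,z,w))$, and define
$w_y$ and $w_z$ likewise. Let two of $x,y,z$ equal $a$ and the third equal $b$,
where by symmetry $a<b\leq a+d$. By monotonicity, $g$ has a value in $\{a,a+1\}$
whenever two arguments are in that set and the third is in $[a,b]$. So $w$,
$w_x$, $w_y$ and $w_z$ lie in $\{a,a+1\}$. Those two of $w_x,w_y,w_z$ whose
subscripts have the value $a$ are equal to $a$. Hence $g(w_x,w_y,w_z)=a$, and
this term is the next $g$. In the end we get a monotone majority operation on a
linear order, which must be the median.
\end{proof}

\begin{remark}
For finite $N$, tameness is decidable by a search for a cyclic operation. For
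$N=\infty$, we do not know whether it can be decided from the formulas of
$\Gamma$.
\end{remark}

\end{document}
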